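# Locating a Few Changed Effects Between Dense, Confounded Causal Networks Takes About $p^{2/3}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for comparing causal networks with instrumental variables, such as those for NetANOVA, require every network to be sparse. We study what remains possible when only the differences are sparse. The networks are linear and well conditioned, with $p$ nodes, one instrument per node, and uncorrelated instruments. They may have feedback and hidden confounding that varies across cohorts.

For two equally large cohorts, order $(p^2\log p)^{1/3}$ observations are necessary and sufficient to locate a bounded number of changes of small fixed size. We also determine the gain from pooling up to $p$ cohorts whose networks are close and whose instrument effects agree in sign. With total sample size $N$ and smallest cohort size $n$, the threshold for locating such changes has order $(1+p/N)\sqrt{\log p/n}$ whenever this quantity is small. A linear program attains it.

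In contrast, two tasks are impossible in the worst case when $N\le p^{1-\varepsilon}$. The size of a change cannot be estimated consistently. Nor can one equation be tested consistently when the others may also change, even by one coefficient each.

## 1 Introduction

A disease may rewire only a handful of regulatory relations, although the network containing them has hubs, feedback loops and many weak effects. A sample that is far too small for learning the network might then still reveal the rewiring. We ask how large the sample must be, and how much other cohorts can contribute.

Chen et al. [2] fit one large structural system by penalized two-stage regression, and Ren and Zhang [3] extended this approach to two systems. Jiang and Zhang [1] proposed NetANOVA for any number of cohorts. Their Theorem 4.1 gives error bounds and sign consistency, and they compare it with a single-cohort bound to argue for pooling. The method uses limited information: it treats one responder's equation at a time. Its guarantee requires the baseline and differential effects on that responder to be sparse together.

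Baseline sparsity can be dropped in some related problems. Zhao, Cai and Li [4] estimate a sparse difference of dense precision matrices. Wang et al. [5] and Ghoshal, Bello and Honorio [6] study differences of unconfounded acyclic networks, and both the upper and lower bounds in [6] are logarithmic in $p$. Gao and Wang [7] compare two dense regressions when the total sample size exceeds $p$. The lower bounds for cyclic models in [8, 9] concern a single network.

To our knowledge, the sample complexity of comparing dense networks with instruments, feedback and confounding has not been determined. Under the assumptions of Section 2, we show how far the conclusions of [1] extend to this setting.

- **Locations can be learned.** For two cohorts, a bounded number of changes of small fixed size costs order $(p^2\log p)^{1/3}$ observations.
- **Pooling has an exact value.** For $K\le p$ sufficiently similar cohorts, the cost per cohort has order $\log p+(p^2\log p/K^2)^{1/3}$.
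- **Sizes and limited information do not carry over.** Each needs $p^{1-o(1)}$ observations. For every $\varepsilon>0$, signs also need more than $p^{1-\varepsilon}$ observations once the conditioning constant is large enough.

Our estimator adapts the difference identity of [4] and the Dantzig selector [12]. It multiplies independent sample moments, an idea that Kong and Valiant [10] used to estimate functionals of dense regressions from sublinear samples. The third result is in the spirit of Lu's lower bound [11] for one dense regression coefficient, which treats $p$ proportional to the sample size by a different construction.

Section 2 specifies the model, Section 3 gives the algorithm, and Section 4 states the theorems. Section 5 discusses them. Notation, proofs and limitations are in the appendices.

## 2 A Structural Model of Multiple Dense Causal Networks

### 2.1 Model specification

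There are $K$ independent cohorts, indexed by $k=0,\dots,K-1$, where $2\le K\le p$. Cohort $k$ supplies $n_k$ independent copies of row vectors $X,Y\in\mathbb R^p$ satisfying

$$Y=Y\Gamma_k+X\Phi_k+\epsilon. \tag{1}$$

The entry $(\Gamma_k)_{ij}$ is the direct effect of driver $i$ on responder $j$, and $\Gamma_k$ has zero diagonal. The matrix $\Phi_k$ is diagonal, so $X_j$ is the instrument of $Y_j$. Both matrices are unknown. Cohort $0$ is the baseline. Write

$$A_k=I-\Gamma_k,\qquad \Delta_k=\Gamma_k-\Gamma_0,\qquad N=\sum_k n_k,\qquad n=\min_k n_k .$$

### 2.2 Instruments, confounding and sparsity

Fix a constant $B\ge10$.

**Assumption 1.** In each cohort, $X$ and $\epsilon$ are independent centered vectors with sub-Gaussian norm at most $B$, and $\operatorname{Cov}(X)=I$. The matrices $A_k$, $\Phi_k$ and their inverses have operator norm at most $B$.

The covariance of $\epsilon$ may be non-diagonal and may depend on the cohort. This allows the unobserved confounding discussed in [1].

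**Assumption 2.** Each $\Delta_k$ has at most $s$ nonzero entries, and their absolute values sum to at most $B$.

**Assumption 3.** Each $\Phi_k\Phi_0$ has positive diagonal, and $\|\Delta_k\|\le c_0$. The constant $c_0=c_0(B)>0$ is fixed in Appendix B.2.

We need Assumption 3 only for pooling. None of the assumptions limits the number of edges in $\Gamma_0$.

### 2.3 Identification

The reduced form is $\Pi_k=\mathbb E X^TY=\Phi_kA_k^{-1}$. It determines the network through

$$\Phi_k^{-1}=\operatorname{dg}(\Pi_k^{-1}),\qquad A_k=\Pi_k^{-1}\Phi_k. \tag{2}$$

Conversely, (2) defines a network from any invertible matrix whose inverse has no zero diagonal entry.

Our target is $D_k=\Delta_k\Phi_k^{-1}$, which measures each change in units of the responder's instrument effect. It has the same support as $\Delta_k$. Put $\Lambda_k=\Phi_0\Phi_k^{-1}$. Since $A_k=A_0-\Delta_k$, we have $\Pi_0\Pi_k^{-1}=\Lambda_k-\Pi_0D_k$, that is,

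$$\Lambda_k\Pi_k-\Pi_0=\Pi_0D_k\Pi_k. \tag{3}$$

## 3 Model Building

### 3.1 An estimating equation for the changes

Fix $k\ne0$. The right side of (3) can be spread thinly over order $p^2$ entries. We concentrate it by multiplying on both sides by matrices $P$ and $Q$, which we call probes. There are two choices, each with an effective sample size $M$:

- *Unpooled:* $P=\Pi_0$, $Q=\Pi_k$ and $M=n$.
- *Pooled:* $P=Q=\sum_l (n_l/N)\Pi_l$ and $M=N$.

Define

$$H_l=\Pi_lQ^T,\qquad G=P^T\Pi_0,\qquad \Lambda^\circ=\operatorname{dg}(H_0)\operatorname{dg}(H_k)^{-1}.$$

Multiplying (3) by $Q^T$ on the right and taking diagonals gives

$$\Lambda_k=\Lambda^\circ+\operatorname{dg}(\Pi_0D_kH_k)\operatorname{dg}(H_k)^{-1}.$$

We use this to eliminate $\Lambda_k$, and multiply by $P^T$ on the left. The result is the linear equation $T=\mathcal A(D_k)$, where

$$
\begin{aligned}
T&=P^T(\Lambda^\circ\Pi_k-\Pi_0)Q^T,\\
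\mathcal A(D)&=GDH_k-P^T\operatorname{dg}(\Pi_0DH_k)\operatorname{dg}(H_k)^{-1}H_k .
\end{aligned}\tag{4}
$$

### 3.2 The algorithm

Split each cohort into five equal folds, discarding at most four observations. On fold $r$, estimate $\Pi_l$, $P$ and $Q$ by averaging $X^TY$ over the relevant cohorts. Call the estimates $\hat\Pi_{l,r}$, $\hat P_r$ and $\hat Q_r$. Set

$$\eta_M=\sqrt{\frac{(1+p/M)\log p}{n}},\qquad \lambda_M=\Big(1+\frac pM\Big)\sqrt{\frac{\log p}{n}}.$$

The tuning constants $C_1$ and $C_2$ below depend only on $B$.

> **Algorithm 1** (run for each $k\neq0$).
>
> **The moment stage.**
> 1. Estimate $H_0$, $H_k$, $G$, $P$ and $\Pi_0$ by $\hat\Pi_{0,1}\hat Q_2^T$, $\hat\Pi_{k,1}\hat Q_2^T$, $\hat P_2^T\hat\Pi_{0,1}$, $\hat P_1$ and $\hat\Pi_{0,1}$. Soft-threshold every entry at $C_1\eta_M$.
> 2. Substitute these estimates to obtain $\hat\Lambda^\circ$ and $\hat{\mathcal A}$.
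> 3. Compute $\hat T=\hat P_3^T(\hat\Lambda^\circ\hat\Pi_{k,4}-\hat\Pi_{0,4})\hat Q_5^T$.
>
> **The selection stage.** Return
> $$\hat D_k\in\arg\min\big\{|D|_1:\ \operatorname{dg}(D)=0,\ |\hat T-\hat{\mathcal A}(D)|_\infty\le C_2\lambda_M\big\}.$$
> Return zero if a step is undefined.

The selection stage is a linear program of polynomial size. It couples the equations of all responders.

## 4 Theoretical Analysis

Throughout, $p$ is sufficiently large. Constants $c,C>0$ depend only on $B$ unless stated otherwise. We begin with the lower bound.

**Theorem 4.1.** *Let $1\le s\le p^{1/4}$ and $0<\delta\le c\min\{\lambda_N,1/s\}$. There are a cohort $k$ and a family of Gaussian systems satisfying Assumptions 1–3 in which $\Delta_k$ has exactly $s$ nonzero entries, all of magnitude in $[\delta,4\delta]$, such that the following hold.*

1. *(Locations) Every rule that lists $s$ edges has, for some member of the family, probability at most $1/10$ of listing at least half of the changed edges.*
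2. *(Errors) Every estimator $\hat D$ satisfies $\|\hat D-D_k\|_F^2\ge s\delta^2$ with probability at least $9/10$ for some member of the family.*

*Within each system, all cohorts share the same instrument effects, and only $s$ structural equations differ between cohorts.*

The reason for the rate is as follows. A changed edge adds a rank-one term $uv^T$ to the reduced form, and feedback can spread both $u$ and $v$ over order $p$ coordinates. The pooled data reveal each direction only with squared correlation of order $N/(N+p)$. The changed cohort pays this factor twice.

**Remark.** In this family, a few instruments have zero total effect on their own node. This is inessential. For $s=1$, exact recovery remains impossible in a variant with $2p$ nodes and four changes of magnitude at least $\delta/4$. In that variant, every instrument has total effect at least $1/6$ on its node, and every $\Gamma_k$ has spectral radius at most $0.9$.

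Algorithm 1 matches the lower bound.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold. Use the unpooled probes, or use the pooled probes and suppose also Assumption 3. If $\lambda_M\le c$, then with probability at least $1-1/p$ the following hold for all $k\neq 0$.*

1. *(Bounded errors) $\|\hat D_k-D_k\|_F\le C\sqrt s\,\lambda_M$.*
2. *(Support recovery) If every nonzero entry of $\Delta_k$ exceeds $2BC\sqrt s\,\lambda_M$ in magnitude, then the entries of $\hat D_k$ exceeding $C\sqrt s\,\lambda_M$ in magnitude are exactly the changed edges.*

**Corollary 4.2.1.** *Consider the systems satisfying Assumptions 1–3.*

1. *If $s\le p^{1/4}$ and $s\lambda_N\le c$, the minimax squared Frobenius error for the matrices $D_k$, in probability and maximized over $k$, has order*
$$\frac{s\log p}{n}\Big(1+\frac pN\Big)^2 .$$
2. *Fix $s$ and a sufficiently small $\delta$. Let all cohorts have size $n$, and let all changes have magnitude at least $\delta$. The cohort size needed to locate all changes with probability $9/10$ is, up to constants depending on $B,s,\delta$,*
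$$n\asymp\log p+\Big(\frac{p^2\log p}{K^2}\Big)^{1/3}.$$
*For $K=2$, this also holds without Assumption 3.*

Both parts follow by comparing the two theorems. For the second, use $\lambda_N^2\asymp \log p/n+p^2\log p/(K^2n^3)$, and note that $\lambda_n\asymp\lambda_N$ when $K=2$.

Thus pooling helps while $N<p$, and it stops improving the rate once $N$ reaches order $p$.

Theorem 4.2 departs from [1] in two ways. It estimates $D_k$ instead of $\Delta_k$, and it limits the changes in the whole system instead of in each equation. The next theorem shows that both departures are necessary.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$, an even integer $L\ge2/\varepsilon$, a sufficiently small $\theta>0$, and distinct nodes $i,j$. Let $p\to\infty$ with $N\le p^{1-\varepsilon}$. Consider Gaussian systems that satisfy Assumption 1, have common instrument effects, and differ from the baseline only in cohort $1$. In each task below, every procedure has worst-case error probability at least $1/2-o(1)$.*

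1. *(Size) Estimate $(\Delta_1)_{ij}$ within relative error $2^{-L-2}$, given that it is the only changed effect and lies in $[\theta/2,2\theta]$.*
2. *(Sign) For $B\ge2^{L+4}$, find the sign of $(\Delta_1)_{ij}$, given that it is the only changed effect and has magnitude at least $\theta$.*
3. *(Limited information) Test whether column $j$ of $\Delta_1$ is zero against $(\Delta_1)_{ij}\ge2^{-L-1}$. It is given that all networks are acyclic, that $\Phi_k=I$, and that only row $i$ of $\Delta_1$ can be nonzero.*

*Parts 1 and 2 remain true under Assumptions 2 and 3 with $s=1$.*

In part 3, each responder has at most one changed effect. Hence sparsity of the differential effects within each equation cannot replace the sparsity condition of [1] at these sample sizes.

## 5 Discussion

Without baseline sparsity, the conclusions of a differential network analysis have different costs. For two cohorts and a bounded number of changes of fixed size, any sample size between $p^{2/3+\varepsilon}$ and $p^{1-\varepsilon}$ allows the changed edges to be found exactly. Yet it does not allow their sizes to be estimated consistently.

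The obstruction is the direct effect of the responder's instrument, which a long and diffuse feedback loop can hide. If domain knowledge supplies the signs of the instrument effects, Theorem 4.2 recovers the signs of the changes. If it supplies their values, the theorem recovers the sizes too.

## References

[1] Z. Jiang and D. Zhang. Analysis of variance of multiple causal networks. *NeurIPS*, 2023.

[2] C. Chen, M. Ren, M. Zhang and D. Zhang. A two-stage penalized least squares method for constructing large systems of structural equations. *JMLR*, 19, 2018.

[3] M. Ren and D. Zhang. Differential analysis of directed networks. arXiv:1807.10173.

[4] S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential networks. *Biometrika*, 101, 2014.

[5] Y. Wang, C. Squires, A. Belyaeva and C. Uhler. Direct estimation of differences in causal graphs. *NeurIPS*, 2018.

[6] A. Ghoshal, K. Bello and J. Honorio. Direct learning with guarantees of the difference DAG between structural equation models. arXiv:1906.12024.

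[7] F. Gao and T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. arXiv:2011.13624.

[8] J.-C. Hütter and P. Rigollet. Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371.

[9] S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[11] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[12] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35, 2007.

[13] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

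[15] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[16] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15, 1970.

## A List of Notations

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\lVert E\rVert$, $\lVert E\rVert_F$ | Operator and Frobenius norms |
| $\lvert E\rvert_1$, $\lvert E\rvert_\infty$ | Sum and maximum of the absolute entries |
| $\langle E,F\rangle$ | $\operatorname{tr}(E^TF)$ |
| $\operatorname{dg}(E)$ | $E$ with its off-diagonal entries set to zero |
| $\mathbf X_{\mathcal U}$, $\mathbf Y_{\mathcal U}$ | Data matrices restricted to the nodes in $\mathcal U$ |

A vector indexed by a subset of nodes is extended by zeros when viewed in $\mathbb R^p$.

## B Proofs of the Theorems

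### B.1 Proof of Theorem 4.1

We use a conditional and truncated form of the second-moment method [13].

**The networks.** Put $d=\lfloor p/3\rfloor$ and $m=\lfloor\sqrt p\rfloor$. Choose disjoint node sets $\{i\},\mathcal U,J,\mathcal V$ of sizes $1,d,m,d$. Let $u\in\mathbb R^d$ and $V\in\mathbb R^{d\times m}$ have independent $N(0,1/d)$ entries. In this order of the nodes, define

$$\Pi=\begin{pmatrix}0&-u^T\\u&I\end{pmatrix}\oplus\begin{pmatrix}0&-V^T\\V&I\end{pmatrix}\oplus I .$$

With $F=(V^TV)^{-1}$, the inverse of the second block is

$$\begin{pmatrix}F&FV^T\\-VF&I-VFV^T\end{pmatrix},$$

and the same formula applies to the first block.

With probability $1-o(1)$, we have $\|V^TV-I\|=o(1)$, all rows of $V$ have norm $o(1)$, and the same holds for $u$. On this event, (2) gives $\Phi=I+o(1)$ and a matrix $A$ with $\|A\|,\|A^{-1}\|\le2$. Our family consists of the systems arising on this event.

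Let $X$ and $\xi$ be independent standard Gaussian vectors. Every cohort except one of size $n$ follows $YA=X\Phi+\xi A$, or equivalently $Y=X\Pi+\xi$.

For the remaining cohort, draw a uniform $s$-subset $S\subset J$. For each $j\in S$, add

$$2\delta\,\Phi_{jj}\,(Y_i-2\xi_i)$$

to the right side of equation $j$. This changes the network by $\Delta=2\delta e_i\mathbf 1_S^T\Phi$ and changes the disturbance to $\xi(A-2\Delta)$.

Since $|\Delta|_1\le4s\delta\le4c$, Assumptions 1–3 hold for small $c$. Let $k$ be the changed cohort, or any other cohort if the changed one is the baseline. Then $D_k=\pm2\delta e_i\mathbf 1_S^T$.

Set $\theta=2\delta\sqrt s$, $\omega=\mathbf 1_S/\sqrt s$ and $v=V\omega$. Solving the equations of the changed cohort gives

$$Y=X\Pi+\xi-\theta(X_{\mathcal U}u-\xi_i)\,v^T,$$

where $v$ is supported on $\mathcal V$.

**Revealing additional data.** Write the noise matrix on $\mathcal V$ as $\Xi'+\Xi''$, where the two summands have independent $N(0,1/2)$ entries. Let $\mathcal F$ consist of:

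- all instruments, and all outcomes outside $\mathcal V$;
- the matrix $-\mathbf X_JV^T+\Xi'$;
- the rows of $\Xi''$ outside the changed cohort.

The law of $\mathcal F$ does not depend on $S$. The original data are a function of $\mathcal F$ and the $n\times d$ matrix

$$Z=-\theta av^T+\Xi''_{\rm changed}.$$

Here $a\in\mathbb R^n$ lists the values of $X_{\mathcal U}u-\xi_i=Y_i-2\xi_i$ in the changed cohort.

**Lemma B.1.** *Given $\mathcal F$, the vectors $a$ and $v$ are independent Gaussians with covariances at most $4I$ and $I/d$. With $\rho=\min\{1,N/d\}$, their conditional means $\alpha$ and $\mu$ satisfy*

$$\mathbb E|\alpha|^2\le6n\rho,\qquad \mathbb E|\mu|^2\le3\rho .$$

*Proof.* Given the instruments, $\mathcal F$ consists of separate linear Gaussian observations of $u$ and of $V$. This gives independence and Gaussianity. Conditioning decreases Gaussian covariances, which gives the two covariance bounds.

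Suppose a vector with prior $N(0,I/d)$ is observed with information matrix $\mathcal J$. Its posterior mean then has covariance

$$I/d-(dI+\mathcal J)^{-1}\preceq\mathcal J/d^2 .$$

For $V$, the trace of $\mathcal J$ on the subspace $\{x\omega^T:x\in\mathbb R^d\}$ is $\|\mathbf X_{\mathcal V}\|_F^2+2d|\mathbf X_J\omega|^2$. Its expectation is $3Nd$. Hence $\mathbb E|\mu|^2\le\min\{1,3N/d\}$.

Now fix one observation of the changed cohort. Write $x=X_{\mathcal U}$ and $y=xu+\xi_i$ for this observation. Remove $y$ from $\mathcal F$, and let $N(\nu,\Sigma_u)$ be the resulting posterior of $u$. The pair $(\nu,\Sigma_u)$ is independent of $x$. The information matrix for $u$ has expected trace at most $2Nd$, so

$$\mathbb E|\nu|^2=\mathbb E(1-\operatorname{tr}\Sigma_u)\le2\rho.$$

With $w=x\Sigma_ux^T$, Gaussian conditioning on $y$ gives

$$\mathbb E[xu-\xi_i\mid\mathcal F]=x\nu+\frac{w-1}{w+1}(y-x\nu).$$

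The two terms are orthogonal, and $y-x\nu$ has conditional variance $w+1$. The second moment is therefore at most

$$\mathbb E|\nu|^2+\mathbb E(w-1)^2=\mathbb E|\nu|^2+\mathbb E(1-\operatorname{tr}\Sigma_u)^2+2\,\mathbb E\operatorname{tr}\Sigma_u^2\le4\rho+\frac2d\le6\rho .$$

Summing over the $n$ observations completes the proof. ∎

Let $\mathbb P_\circ$ be the law of $(\mathcal F,Z)$ when $Z$ is pure noise. Let $\ell(a,v)$ be the likelihood ratio of $Z$ given $(a,v)$. For each $S$, define

$$\ell_S=\mathbb E\big[\ell(a,v)\mathbf 1\{|v|\le2\}\mid\mathcal F\big],\qquad \mathcal G_S=\{|\alpha|^2\le100n\rho,\ |\mu|^2\le100\rho\},$$

where the expectation is over $(a,v)$ with $Z$ held fixed. By Markov's inequality, $\mathbb P(\mathcal G_S^c)\le0.09$.

**Lemma B.2.** *If $\theta\le1/8$ and $n\theta^2/d$ is below a small absolute constant, then on $\mathcal G_S$,*

$$\mathbb E_\circ[\ell_S^2\mid\mathcal F]\le2\exp(Cn\theta^2\rho^2).$$

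*Proof.* Work conditionally on $\mathcal F$. Let $(a',v')$ be an independent copy of $(a,v)$, and put $\tau=\langle v,v'\rangle$. The left side equals

$$\mathbb E\big[\exp(2\theta^2\tau\langle a,a'\rangle)\,\mathbf 1\{|v|,|v'|\le2\}\big].$$

Let $\Sigma_a\preceq4I$ be the covariance of $a$. For $|t|\le1/8$,

$$\mathbb Ee^{t\langle a,a'\rangle}=\det(I-t^2\Sigma_a^2)^{-1/2}\exp\{t\alpha^T(I-t\Sigma_a)^{-1}\alpha\}\le\exp(16nt^2+2|t||\alpha|^2).$$

Since $|\tau|\le4$, we may take $t=2\theta^2\tau$. On $\mathcal G_S$, the second moment is then at most

$$\mathbb E\big[\exp\{Cn\theta^2(\rho^2+\tau^2)\}\,\mathbf 1\{|v'|\le2\}\big].$$

Write $\tau=|\mu|^2+g_1+g_2$, where $g_1=\langle v-\mu,v'\rangle$ and $g_2=\langle\mu,v'-\mu\rangle$. Given $v'$ with $|v'|\le2$, the variable $g_1$ is centered Gaussian with variance at most $4/d$. The variable $g_2$ is centered Gaussian with variance at most $100/d$.

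Use $\tau^2\le3(|\mu|^4+g_1^2+g_2^2)$, and integrate first over $v$ and then over $v'$. Each integration contributes at most $\sqrt2$ when $n\theta^2/d$ is small. ∎

**Completion of the proof.** We have $\theta\le2c$. If $N\le p$, then $n\theta^2\le4c^2p$. Otherwise, $n\theta^2\le16c^2s\log p$. Lemma B.2 therefore applies for small $c$.

Since $\rho(1+p/N)\le C$, we also have $n\theta^2\rho^2\le Cc^2s\log p$. Decreasing $c$ if necessary gives

$$\mathbb E_\circ[\ell_S^2\mathbf 1_{\mathcal G_S}]\le2p^{s/20}.$$

A fixed list of $s$ edges contains at least half of the changed edges for at most a fraction $(4s/m)^{s/2}\le p^{-s/10}$ of the sets $S$. Apply Cauchy–Schwarz under the product of $\mathbb P_\circ$ and the uniform law of $S$. The average success probability of any rule is at most

$$0.09+\mathbb P(|v|>2)+\big(2p^{s/20}p^{-s/10}\big)^{1/2}=0.09+o(1).$$

The prior gives our family probability $1-o(1)$, so part 1 follows.

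For part 2, list the $s$ largest entries of $\hat D$ in magnitude. If fewer than half are correct, we can pair more than $s/2$ missed edges with distinct wrongly listed edges. Each pair contributes at least $\min_x\{(2\delta-x)^2+x^2\}=2\delta^2$ to the squared error. ∎

**Proof of the remark.** Give every node an independent twin with $Y'=X'/3+\xi'$, where $X'$ and $\xi'$ are standard Gaussian. Rotate both instruments and outcomes by

$$O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$

This adds no information about $S$. The reduced forms become $O(\Pi_k\oplus I/3)O$, whose diagonal entries are at least $1/6$. By (2), the instrument effects are common to the cohorts and equal $1/2+o(1)$. The changed edge becomes four changes of magnitude $(1/2+o(1))\delta$, and their positions determine $S$.

Up to $o(1)$ in operator norm, each new network matrix is orthogonally similar to a direct sum of bounded blocks of size at most four. Their eigenvalues lie in $\{\pm\tfrac12,\ 1-\tfrac12e^{\pm\mathrm i\pi/3}\}$ and so have modulus at most $\sqrt3/2$. Their resolvents are uniformly bounded on $|z|\ge0.9$. The $o(1)$ perturbation therefore creates no eigenvalue there. ∎

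### B.2 Proof of Theorem 4.2

We may assume that every $n_k$ is divisible by five, since discarding observations affects only the constants.

**Lemma B.3.** *There are $c,c_1>0$ with the following property. Let $W_1,W_2$ be diagonal with entries in $[B^{-2},B^2]$, and suppose*

$$\|P-W_1\Pi_0\|\le c_1,\qquad\|Q-W_2\Pi_k\|\le c_1 .$$

*Then $(H_k)_{ll}\ge c$ for all $l$, and every matrix $E$ with zero diagonal satisfies*

$$\langle EW_2^{-1},\mathcal A(E)\rangle\ge c\|E\|_F^2.$$

*Proof.* First let $P=W_1\Pi_0$ and $Q=W_2\Pi_k$. Put $\Omega=\Pi_k\Pi_k^T$. Then $H_k=\Omega W_2$, whose diagonal is bounded below. Define

$$\Lambda'=\operatorname{dg}(\Pi_0E\Omega)\operatorname{dg}(\Omega)^{-1},\qquad R=\Pi_0E-\Lambda'.$$

We have $\operatorname{dg}(R\Omega)=0$ and $\mathcal A(E)=\Pi_0^TW_1R\Omega W_2$. Hence

$$\langle EW_2^{-1},\mathcal A(E)\rangle=\langle R+\Lambda',W_1R\Omega\rangle=\|W_1^{1/2}R\Pi_k\|_F^2\ge c\|R\|_F^2 .$$

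Take diagonals in $E=\Pi_0^{-1}(R+\Lambda')$ and use (2). This gives $\Lambda'=-\Phi_0\operatorname{dg}(\Pi_0^{-1}R)$, so $\|E\|_F\le C\|R\|_F$. Both claims follow for these probes.

Now perturb the probes by at most $c_1$ in operator norm. The diagonal of $H_k$ changes by at most $Cc_1$. Since $\operatorname{dg}$ contracts the Frobenius norm, (4) shows that $\mathcal A(E)$ changes by at most $Cc_1\|E\|_F$ in that norm. It suffices to take $c_1$ small. ∎

The unpooled probes satisfy the lemma with $W_1=W_2=I$.

For the pooled probes, put $\bar\Phi=\sum_l(n_l/N)\Phi_l$. Under Assumption 3, each $\bar\Phi\Phi_l^{-1}$ has diagonal entries in $[B^{-2},B^2]$. Also $\|A_l^{-1}-A_{l'}^{-1}\|\le2B^2c_0$ for all $l,l'$. Thus

$$\|P-\bar\Phi\Phi_l^{-1}\Pi_l\|\le2B^3c_0\quad\text{for every }l.$$

We fix $c_0=c_1/(2B^3)$, so that the lemma applies.

**Lemma B.4.** *If $\lambda_M\le c$, then with probability at least $1-1/p$, for every $k\ne0$ and every matrix $E$,*

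$$|\hat T-T|_\infty\le C\lambda_M,\qquad|\hat{\mathcal A}(E)-\mathcal A(E)|_\infty\le C\eta_M|E|_1 .$$

*Proof.* Put $q=1+p/M$. Consider an estimate $\hat F=\mathbf X^T\mathbf Y/h$ based on $h\ge\log p$ independent observations, possibly from several cohorts. For fixed vectors $x,y$, Bernstein's inequality gives

$$|x^T(\hat F-\mathbb E\hat F)y|\le C|x||y|\sqrt{\log p/h} \tag{5}$$

with probability at least $1-p^{-6}$.

With the same probability, $\mathbf X$ and $\mathbf Y$ have operator norm at most $C(\sqrt h+\sqrt p)$, and their columns have norm at most $C\sqrt h$. These are the standard net and Bernstein bounds for independent sub-Gaussian rows [14]. Hence every row and column of each probe estimate has norm at most $C\sqrt q$.

We apply (5) to one fold at a time, conditionally on the others. There are $O(Kp^2)=O(p^3)$ applications, so a union bound suffices.

The decomposition

$$\hat\Pi_{l,1}\hat Q_2^T-H_l=(\hat\Pi_{l,1}-\Pi_l)\hat Q_2^T+\Pi_l(\hat Q_2-Q)^T$$

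bounds the entrywise error for $H_l$ by $C_1\eta_M$, for a suitable $C_1$. The same bound holds for $G$, $P$ and $\Pi_0$. After soft-thresholding, each entry has error at most $2C_1\eta_M$ and is no larger in magnitude than the true entry. By Lemma B.3, the estimated diagonal of $H_k$ stays bounded below, and $\|\hat\Lambda^\circ-\Lambda^\circ\|\le C\eta_M$.

With $H=H_k$, the coefficients of $\mathcal A$ are

$$\mathcal A(e_ie_j^T)_{ab}=G_{ai}H_{jb}-\sum_l\frac{P_{la}(\Pi_0)_{li}H_{jl}H_{lb}}{H_{ll}} .$$

Replace the factors by their estimates one at a time. In the sum, each replacement leaves at least three factors that have bounded Euclidean norm as sequences in $l$. It therefore costs at most $C\eta_M$. The first term also changes by at most $C\eta_M$. This proves the bound for $\hat{\mathcal A}$.

Finally, put $F=\hat\Lambda^\circ\Pi_k-\Pi_0$. This matrix has bounded norm and depends only on folds 1 and 2. We have

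$$
\begin{aligned}
\hat T-T={}&\hat P_3^T\big[\hat\Lambda^\circ(\hat\Pi_{k,4}-\Pi_k)-(\hat\Pi_{0,4}-\Pi_0)\big]\hat Q_5^T+(\hat P_3-P)^TF\hat Q_5^T\\
&+P^TF(\hat Q_5-Q)^T+P^T(\hat\Lambda^\circ-\Lambda^\circ)\Pi_kQ^T .
\end{aligned}
$$

By (5), the entries of the first term are at most $Cq\sqrt{\log p/n}=C\lambda_M$. The entries of the other three are at most $C\eta_M\le C\lambda_M$. ∎

**Completion of the proof.** Since $|D_k|_1\le B^2$, Lemma B.4 makes $D_k$ feasible when $C_2$ is large enough. Put $E=\hat D_k-D_k$.

Minimality gives $|E|_1\le2B^2$. It also shows that the absolute sum of $E$ off the support of $D_k$ is at most its absolute sum on that support. Hence $|E|_1\le2\sqrt s\|E\|_F$.

Feasibility of both matrices gives

$$|\mathcal A(E)|_\infty\le2C_2\lambda_M+C\eta_M|E|_1\le C\lambda_M.$$

By Lemma B.3,

$$c\|E\|_F^2\le B^2|E|_1|\mathcal A(E)|_\infty\le C\sqrt s\,\lambda_M\|E\|_F .$$

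This proves part 1. Part 2 follows because $|(D_k)_{ij}|\ge|(\Delta_k)_{ij}|/B$. ∎

### B.3 Proof of Theorem 4.3

Constants in this subsection may also depend on $L$. We first show that a sign cannot be recovered through a long chain of diffuse effects.

The argument is a Dobrushin-type contraction [16]. It uses this consequence of the Brascamp–Lieb inequality [15]: if a density on a convex set is proportional to $e^{-U}$ with $\nabla^2U\succeq I/2$, then

$$\operatorname{Var}f\le2\operatorname{Lip}(f)^2. \tag{6}$$

**Lemma B.5.** *Fix $L\ge1$ and $0<\kappa\le2$. Let $N,d\to\infty$ with $N(N/d)^{L/2}\to0$. Fix $a_0\in\mathbb R^N$ with $|a_0|^2\le2N$.*

*For $1\le t\le L$, let $u_t\sim N(0,I_d/d)$, and let $\mathbf X_t,\Xi_t$ be standard Gaussian $N\times d$ matrices. Let $\xi\sim N(0,I_N)$, and take all these variables independent. For $\sigma=\pm1$, set*

$$a_t=\mathbf X_tu_t,\qquad Z_t=\kappa a_{t-1}u_t^T+\Xi_t,\qquad y=\sigma\kappa a_L+\xi .$$

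*Then the two laws of $((\mathbf X_t,Z_t)_{t\le L},y)$ have total variation distance $o(1)$, uniformly in $a_0$.*

*Proof.* Put $\zeta=\sqrt{N/d}$ and $\mathcal B=\{a:|a|^2\le2N\}$. With probability $1-o(1)$, all $a_t$ lie in $\mathcal B$, and the data satisfy

$$|y|^2\le CN,\qquad\left\|\frac1d\begin{pmatrix}\mathbf X_t\\Z_t\end{pmatrix}\begin{pmatrix}\mathbf X_t\\Z_t\end{pmatrix}^{T}-I\right\|\le C\zeta\quad(1\le t\le L). \tag{7}$$

Indeed, the matrix obtained by stacking $\mathbf X_t$ and $\Xi_t$ has singular values $\sqrt d+O(\sqrt N)$. The rank-one term has norm $O(\sqrt N)$. Fix data satisfying (7).

*Step 1: integrate out $u_t$.* Given $a_{t-1}=a$, put $r=\kappa^2|a|^2/d$. The density of $Z_t$ relative to the standard Gaussian law is

$$(1+r)^{-d/2}\exp\Big\{\frac{\kappa^2|Z_t^Ta|^2}{2d(1+r)}\Big\}.$$

Given $Z_t$ as well, $u_t$ is Gaussian with mean $\kappa Z_t^Ta/(d(1+r))$ and covariance $I/(d(1+r))$. Multiply by the resulting density of $a_t=\mathbf X_tu_t$ at $b$. Up to a term depending only on $\mathbf X_t$, the negative logarithm of the product is

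$$\frac{d-N}2\log(1+r)-\frac{\kappa^2a^TM_1a}{2(1+r)}+\frac{1+r}2\,b^TM_2b-\kappa\,b^TM_3a, \tag{8}$$

where

$$
\begin{aligned}
M_1&=Z_t\{I-\mathbf X_t^T(\mathbf X_t\mathbf X_t^T)^{-1}\mathbf X_t\}Z_t^T/d,\\
M_2&=d(\mathbf X_t\mathbf X_t^T)^{-1},\\
M_3&=(\mathbf X_t\mathbf X_t^T)^{-1}\mathbf X_tZ_t^T .
\end{aligned}
$$

By (7), the matrices $M_1-I$, $M_2-I$ and $M_3$ have norm $O(\zeta)$. On $\mathcal B$, we have $r=O(\zeta^2)$, $|\nabla r|=O(\sqrt N/d)$ and $\nabla^2r=2\kappa^2I/d$.

It follows that the first two terms of (8) have Hessians $\kappa^2I+O(\zeta)$ and $-\kappa^2I+O(\zeta)$ in $a$. Their leading parts cancel. The last two terms have the Hessian of $|b|^2/2$, up to $O(\zeta)$. Thus (8) equals $|b|^2/2+R_t(a,b)$, where

$$\|\nabla^2R_t\|\le C\zeta\ \text{ on }\mathcal B^2,\qquad R_t(-a,-b)=R_t(a,b).$$

*Step 2: contract along the chain.* Keep the functions $R_t$ fixed, and define

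$$\Psi(a_0,y)=\log\int_{\mathcal B^L}\exp\Big\{-\sum_{t=1}^L\Big(\frac{|a_t|^2}2+R_t(a_{t-1},a_t)\Big)-\frac{\kappa^2|a_L|^2}2+\kappa y^Ta_L\Big\}\,da_1\cdots da_L .$$

The normalized integrand is the law of a Markov chain. Given $a_{t-1}$, the variables $(a_t,\dots,a_L)$ have a potential with Hessian at least $(1-C\zeta)I\succeq I/2$. So (6) applies to them.

For a Lipschitz function $f$ and a unit vector $h$, differentiation in $a$ gives

$$\partial_h\,\mathbb E[f(a_t)\mid a_{t-1}=a]=-\operatorname{Cov}\big(f(a_t),\partial_hR_t(a,a_t)\,\big|\,a_{t-1}=a\big).$$

By Cauchy–Schwarz and (6), its magnitude is at most $C\zeta\operatorname{Lip}(f)$. Each transition therefore multiplies Lipschitz constants by at most $C\zeta$. Consequently, for every $y$, the map

$$a_0\mapsto\nabla_y\Psi(a_0,y)=\kappa\,\mathbb E[a_L\mid a_0]$$

is $C\zeta^L$-Lipschitz on $\mathcal B$.

*Step 3: compare the two signs.* Symmetry gives $\Psi(0,y)=\Psi(0,-y)$. Hence

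$$|\Psi(a_0,y)-\Psi(a_0,-y)|=\left|\int_{-1}^1\big\langle y,\nabla_y\Psi(a_0,xy)-\nabla_y\Psi(0,xy)\big\rangle\,dx\right|\le CN\zeta^L=o(1).$$

Let $f_\sigma$ be the sub-probability density of the data on the event that all $a_t\in\mathcal B$. On the set (7),

$$f_+/f_-=\exp\{\Psi(a_0,y)-\Psi(a_0,-y)\}=1+o(1).$$

Both densities give that set mass $1-o(1)$. Thus $\int\min(f_+,f_-)\to1$, which proves the lemma. ∎

**The networks.** Additional observations can only help, so we may take $N=\lfloor p^{1-\varepsilon}\rfloor$. Choose disjoint blocks $\mathcal U_1,\dots,\mathcal U_L$ of size $d=\lfloor(p-2)/L\rfloor$ that avoid $i$ and $j$. Since $L\ge2/\varepsilon$, the growth condition of Lemma B.5 holds.

Place $u_t\sim N(0,I/d)$ on $\mathcal U_t$, and define

$$E_\sigma=\kappa\big(u_1u_2^T+\dots+u_{L-1}u_L^T+\sigma u_Le_j^T\big),\qquad\beta=\kappa^{L+1}\prod_t|u_t|^2 .$$

With probability $1-o(1)$, every $u_t$ has norm $1+o(1)$ and entries $o(1)$. We check the assumptions on this event.

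All cohorts follow $Y=X\Pi_k+\xi$ with independent standard Gaussian $X$ and $\xi$, so that $\epsilon=\xi A_k$. Cohorts other than cohort $1$ use $\Pi_0$.

**Parts 1 and 2.** Take $\kappa\in\{1/2,2\}$ and

$$\Pi_0=I+\kappa e_ju_1^T+E_\sigma,\qquad\Pi_1=(I+\theta e_ie_j^T)\Pi_0 .$$

Up to $o(1)$, the matrix $\Pi_0-I$ is $\kappa$ times an orthogonal map on the span of $e_j,u_1,\dots,u_L$. It vanishes on the orthogonal complement. The singular values of $\Pi_0$ thus lie in $[|1-\kappa|-o(1),\,1+\kappa+o(1)]$. All diagonal entries of $\Pi_0^{-1}$ except the $j$th are $1+o(1)$.

To find the $j$th, solve $\Pi_0x=e_j$ with $x=x_0e_j+\sum_tx_tu_t$. The equations are

$$x_L=-\sigma\kappa x_0,\qquad x_t=-\kappa|u_{t+1}|^2x_{t+1}\ \ (1\le t<L),\qquad x_0+\kappa|u_1|^2x_1=1.$$

Since $L$ is even, $x_0=1/(1+\sigma\beta)$. Also $\Pi_1^{-1}=\Pi_0^{-1}-\theta e_ie_j^T$. By (2), the cohorts share the same instrument effects, and

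$$\Delta_1=\theta(1+\sigma\beta)\,e_ie_j^T .$$

For small $\theta$, Assumptions 1–3 hold with $B\ge10$ when $\kappa=1/2$. They hold with $B\ge2^{L+4}$ when $\kappa=2$.

Condition on $\mathbf X_i$ and $\mathbf X_j$. Let $a_0$ list $X_j+\theta X_i$ in cohort $1$ and $X_j$ in the other cohorts. Then $|a_0|^2\le2N$ with probability $1-o(1)$. Apart from independent noise, the data are those of Lemma B.5, with

$$Z_t=\mathbf Y_{\mathcal U_t}-\mathbf X_{\mathcal U_t},\qquad y=\mathbf Y_j-a_0 .$$

So no procedure identifies a uniform $\sigma$ with probability above $1/2+o(1)$.

For $\kappa=1/2$, the changed effect is $\theta(1+\sigma2^{-L-1}+o(1))$. An estimate within relative error $2^{-L-2}$ would identify $\sigma$. For $\kappa=2$, the changed effect has sign $\sigma$ and magnitude above $\theta$. This proves both parts.

**Part 3.** Take $\kappa=1/2$ and

$$\Pi_0=I+E_\sigma,\qquad\Pi_1=\Pi_0+e_iz^T,\qquad z=\kappa u_1+\beta e_j .$$

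Both matrices are unit triangular in the order $i,\mathcal U_1,\dots,\mathcal U_L,j$. Hence the networks are acyclic and $\Phi_k=I$. Since $\|\Pi_k-I\|\le5/8+o(1)$, Assumption 1 holds.

The rank-one inversion formula gives $\Delta_1=e_iz^T\Pi_0^{-1}$. Only row $i$ is nonzero, and

$$(\Delta_1)_{ij}=(1+\sigma)\beta .$$

This is zero for $\sigma=-1$ and equals $2^{-L}+o(1)$ for $\sigma=1$.

Replace $\beta$ in $z$ by the constant $\kappa^{L+1}$. Given the instruments and the $u_t$, this shifts the Gaussian mean of $\mathbf Y_j$ by a vector of norm $O_{\mathbb P}(\sqrt{N/d})$. It therefore changes the law of the data by $o(1)$ in total variation.

After the replacement, Lemma B.5 applies. Here $a_0$ lists $X_i$ in cohort $1$ and zero elsewhere, $Z_t$ is as before, and $y=\mathbf Y_j-\mathbf X_j-\kappa^{L+1}a_0$. The two hypotheses are thus at total variation distance $o(1)$. ∎

## C Limitations

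The upper bound assumes uncorrelated instruments and does not cover unknown linkage disequilibrium. Its pooled version needs Assumption 3.

For growing $s$, the Frobenius rate is sharp in the range of Corollary 4.2.1. The condition for exact support recovery, however, exceeds the lower bound by a factor $\sqrt s$.

Theorem 4.1 uses feedback and lets the changed equations alter their dependence on a hidden confounder. Classes without either feature may be easier. All lower bounds concern the worst case, and we have not evaluated the algorithm numerically.
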